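# One Feature Vector for Every Window: Sharp Dimension Thresholds for Kernel-Based Subspace Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel subspace tracker gives each datum one feature vector, and on dynamic data it is judged over sliding windows. The natural benchmark is kernel PCA recomputed on each window, which gives a datum a different feature in every window. This paper determines how many coordinates a single feature vector needs in order to stay within a constant factor of rank-$r$ kernel PCA on every window of an arbitrary stream. For one window length the answer is exactly $2r-1$, although $r$ suffices when every window has rank at most $r$. For $k$ lengths it lies between $(k+1)(r-1)+1$ and $(k+1)r$. For all windows of a stream of $N$ data it is $\Theta(r\log(2N/r))$ when $r\ge2$. The $2r-1$ features are extracted online with one window of look-ahead, which is nearly the least possible. The guarantees need no statistical model, eigengap or conditioning assumption, and they carry over to kernel matrix approximation and learning on each window.

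## I. Introduction

Low-rank feature extraction replaces each datum $x_n$ by a short vector $z_n$ with $\kappa(x_i,x_j)\approx z_i^\top z_j$, so that linear methods can stand in for kernel machines. Sheikholeslami, Berberidis and Giannakis [1] extended this approach to data whose subspace drifts. Their tracker extracts a feature once per datum, and they score it by the kernel mismatch over sliding windows. Their mismatch bound [1, Prop. 4], however, concerns one subspace shared by all data. This leaves a basic question open: *if every window is close to rank $r$, can one short feature per datum serve all windows at once, and how short can it be?*

Sliding-window sketches [2]–[4] approximate each window separately, so the coordinates of a datum change as the window moves. Consistent low-rank approximation [5] limits the motion of the subspace, but it too re-embeds old data. Online PCA in the sense of [6] fixes one feature per datum and measures the error up to an isometry, as is done here. It uses a single isometry for the whole stream.

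The closest results come from matrix completion. If every window of a given length has rank at most $r$, then $r$ features reproduce all those windows exactly, by minimum-rank completion on chordal patterns [7]–[9]. Noisy versions align the embeddings of overlapping blocks [10], [11]. Since they aim to recover unseen entries, they assume an underlying low-rank matrix and overlaps of full rank, and their bounds depend on conditioning. Local errors up to isometry are also used to score manifold embeddings [12]. To our knowledge, none of this work gives a relative-error guarantee on every window of arbitrary data.

The present paper gives such guarantees and shows that the rank $r$ of the exact theory is not enough for them. For $r\ge2$, a constant-factor guarantee takes the following number of features.

| Windows served | Sufficient | Necessary |
|---|---|---|
| one length | $2r-1$ | $2r-1$ |
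| $k$ lengths | $(k+1)r$ | $(k+1)(r-1)+1$ |
| all lengths | $O(r\log(2N/r))$ | $\Omega(r\log(2N/r))$ |

Section II states the problem. Section III gives an offline extractor for all lengths. Section IV gives an online extractor with $2r-1$ features, and shows that $O((r/\epsilon)\log(2/\epsilon))$ features reduce the factor to $1+\epsilon$. Section V proves the lower bounds on dimension and look-ahead. Section VI draws the consequences for kernel approximation and learning.

## II. Preliminaries and Problem Statement

Let $\phi_1,\dots,\phi_N$, with $N\ge r$, be the lifted data in a real Hilbert space $\mathcal H$, so that $\kappa(x_i,x_j)=\langle\phi_i,\phi_j\rangle$. Enlarging $\mathcal H$ if necessary, take it to be infinite-dimensional. Finite families of vectors are written as matrices, with Hilbert–Schmidt norm $\|\cdot\|$ and operator norm $\|\cdot\|_2$. All isometries are linear. The projectors onto a subspace $V$ and onto its complement are $P_V$ and $P_V^\perp$.

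The error of rank-$r$ PCA on a family $X$ is
$$\tau(X):=\min_{\dim V=r}\|P_V^\perp X\|^2=\sum_{j>r}\sigma_j^2(X).$$
It depends only on $XX^\top$, it does not increase when $X$ is projected, and $\sqrt\tau$ is 1-Lipschitz. Moreover,
$$\tau([X,Y])\ge\tau(X)+\tau(Y),\qquad \|X\|^2\le\tau(X)+r\|X\|_2^2. \tag{1}$$

A *window* $I$ is a set of consecutive indices. Write $\Phi_I=[\phi_n]_{n\in I}$, $K_I=\Phi_I^\top\Phi_I$ and $\tau(I)=\tau(\Phi_I)$. Given features $z_1,\dots,z_N\in\mathbb R^d$, define $Z_I$ and $\hat K_I=Z_I^\top Z_I$ in the same way, and let
$$e(I):=\min\{\|\Phi_I-LZ_I\|^2:\ L:\mathbb R^d\to\mathcal H\text{ an isometry}\}. \tag{2}$$
In [1] the reconstruction of $\phi_n$ is an isometric image of $z_n$. Thus (2) is the least-squares fit of [1], with the subspace allowed to depend on the window. A learner uses only $\hat K_I$ and never needs $L$.

The features are called **$C$-accurate on $I$** if $e(I)\le C\tau(I)$. The goal is the least $d$ for which every stream has features that are $C$-accurate on all windows of the prescribed lengths, with $C$ independent of the data, the lengths and $N$.

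The upper bounds use the standard gluing argument of [7] and [9, Lemma 2]. A *tree decomposition* of a finite set is a tree whose nodes carry subsets, called bags, such that the bags containing any given element form a nonempty subtree.

**Lemma 1.** *Let vectors $y_v\in\mathcal H$ be indexed by a set with a tree decomposition, and let the vectors of each bag span at most $d$ dimensions. Then there are $\tilde y_v\in\mathbb R^d$ such that, on each bag, $y_v\mapsto\tilde y_v$ extends to an isometry of the span.*

*Proof:* Visit the bags outward from a root. The elements of a bag that are already placed all lie in its parent. Extend the isometry from their span to the span of the bag. ∎

The lower bounds use a consequence of diagonal dominance. For $v_i,v_j'\in\mathbb R^d$,
$$|\langle v_i,v'_j\rangle-\delta_{ij}|<1/p\quad(1\le i,j\le p)\quad\Longrightarrow\quad d\ge p. \tag{3}$$

**Remark 1.** One could instead ask that $\|K_I-\hat K_I\|$ be within a factor $C$ of the best rank-$r$ mismatch on every window of length $W$. This allows no compression. Take $W$ zeros followed by $W$ orthogonal vectors of squared norms $m_j=M^{3^j}$. Consider the window that ends at the $j$th of these. For $i\le j$, it forces the features, divided by the norms of their data, to have inner product within $CWm_{j-1}/\sqrt{m_j}$ of $\delta_{ij}$. Letting $M\to\infty$ in (3) gives $d\ge W$.

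## III. Offline Feature Extraction for All Windows

The offline extractor combines bottom-up segmentation [13] with mergeable Frequent Directions sketches [14]. As in hierarchical PCA [15], the errors of different merges add in squares. The new point is that all the sketches can be glued in few dimensions.

Split the stream into $M=\lceil N/r\rceil$ blocks of at most $r$ consecutive indices. Repeatedly merge two adjacent blocks whose union has the smallest $\tau$, until one block remains. The following lemma is proved in the Appendix.

**Lemma 2.** *The blocks that occur in this process have a tree decomposition with bags of size $O(\log 2M)$ such that:*

1. *the two parts and the result of each merge share a bag;*
2. *any three or fewer blocks that are consecutive at some stage share a bag.*

**Proposition 1.** *Every stream has features of dimension $O(r\log(2N/r))$ that are $24$-accurate on every window of every length.*

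*Proof:* **Step 1 (covering).** The merge costs are nondecreasing, because every union of two adjacent blocks contains such a union from the preceding stage. Given a window $I$, stop after all merges of cost at most $\tau(I)$. Every block $J$ then has $\tau(J)\le\tau(I)$, and $I$ contains no two adjacent blocks. Hence $I$ meets at most three blocks, and they are consecutive.

**Step 2 (sketching).** For an initial block put $Y_J=\Phi_J$. For a merge $J=J'\cup J''$, let $X=[Y_{J'},Y_{J''}]$ have nonzero singular values $\sigma_j$ and left singular vectors $u_j$. Put $\omega_J=\sigma_{2r}^2$, or $0$ if the rank is below $2r$. Let $Y_J$ have the columns $(\sigma_j^2-\omega_J)^{1/2}u_j$ for $j<2r$. Let $D_J$ have the columns $\min(\sigma_j,\sqrt{\omega_J})\,u_j$ for all $j$. Then $XX^\top=Y_JY_J^\top+D_JD_J^\top$, so that
$$[Y_{J'},Y_{J''}]=[Y_J,D_J]\,G\quad\text{for some }G\text{ with }\|G\|_2\le1. \tag{4}$$
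Also $\|D_J\|_2^2\le\omega_J\le\|D_J\|^2/(2r)$.

Let $E_J$ collect the matrices $D$ of all merges inside $J$, including the one that forms $J$. Then
$$\Phi_J\Phi_J^\top=Y_JY_J^\top+E_JE_J^\top,\qquad \|E_J\|_2^2\le\|E_J\|^2/(2r).$$
By (1), $\|E_J\|^2\le\tau(J)+\|E_J\|^2/2$, that is, $\|E_J\|^2\le2\tau(J)$.

**Step 3 (gluing).** In the bags of Lemma 2, replace each block $J$ by the columns of $Y_J$. Lemma 1 gives matrices $\tilde Y_J$ with columns in $\mathbb R^d$, where $d=O(r\log2M)$. Define the features by $Z_J=\tilde Y_J$ on the initial blocks.

The columns of $D_J$ lie in the span of $Y_{J'}$ and $Y_{J''}$. Applying the isometry of the merge's bag to (4) therefore gives $[\tilde Y_{J'},\tilde Y_{J''}]=[\tilde Y_J,\tilde D_J]G$, with $\|\tilde D_J\|=\|D_J\|$. By induction over the merges,
$$\Phi_J=[Y_J,E_J]\,G_J,\qquad Z_J=[\tilde Y_J,\tilde E_J]\,G_J,$$
with the same contraction $G_J$ in both identities, and with $\|\tilde E_J\|=\|E_J\|$.

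The blocks that meet $I$ in Step 1 share a bag, so one isometry $L$ satisfies $L\tilde Y_J=Y_J$ for all of them. For each of these blocks,
$$\|\Phi_J-LZ_J\|^2\le\|E_J-L\tilde E_J\|^2\le8\tau(J)\le8\tau(I).$$
Summing over at most three blocks completes the proof. ∎

## IV. Online Feature Extraction for a Fixed Window Length

Fix $W$, and write $I_t=\{t,\dots,t+W-1\}$ and $\tau_t=\tau(I_t)$ for $1\le t\le N-W+1$. An extractor has *look-ahead* $\Delta$ if $z_n$ depends only on $\phi_1,\dots,\phi_{n+\Delta}$.

The extractor below selects some windows as anchors and projects each datum onto the principal subspace of its anchor. Two consecutive subspaces may span $2r$ dimensions, and a rotation removes one of them.

### A. Selecting anchor windows

The errors are rounded geometrically, in the spirit of smooth histograms [16]. Let $\rho_t$ be the least element of $\{0\}\cup\{2^j:j\in\mathbb Z\}$ that is at least $\sqrt{\tau_t}$. Then $\rho_t\le2\sqrt{\tau_t}$. Call a window *best at time $n$* if it has the smallest $\rho$ among the windows containing $n$.

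At each time $n$, keep the current anchor if it is best. Otherwise take the *latest* best window as the new anchor. This splits the stream into consecutive pieces $J_1,J_2,\dots$, with anchors $I_{s_i}\supseteq J_i$. Put $n_i=\min J_i$ and $\gamma_i=\rho_{s_i}$.

The anchor changes at time $n$ only if it ended at $n-1$, or if the new window $I_n$ has a smaller $\rho$. In both cases $s_{i+1}>s_i$.

**Lemma 3.** *Let $J_a,\dots,J_b$ be the pieces that meet $I_t$, and let $m$ be the largest index in $[a,b]$ with $s_m\le t$. Then*
$$\sum_{j=a}^{m-1}(\gamma_j+\gamma_{j+1})\le3\rho_t,\qquad \sum_{j=m+1}^{b-1}(\gamma_j+\gamma_{j+1})\le3\rho_t, \tag{5}$$
$$\sum_{i=a}^b\gamma_i^2\le4\rho_t^2,\qquad \gamma_i\le2^{1-|i-m|}\rho_t\quad(a\le i\le b). \tag{6}$$

*Proof:* The index $m$ exists because $t\in J_a$. Each of these anchors is best at some time in $I_t$, so $\gamma_i\le\rho_t$. Three comparisons hold.

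- If $a<i<m$, then $s_i<s_{i+1}\le t<n_i$, so $I_{s_{i+1}}$ contains $n_i$. Since $I_{s_i}$ was the latest best window at that time, $\gamma_i<\gamma_{i+1}$. Hence $\gamma_i\le\gamma_{i+1}/2$.
- If $a<m$, then $I_{s_{a+1}}$ contains $t$, and $I_{s_a}$ is best at time $t$. Hence $\gamma_a\le\gamma_{a+1}$.
- If $m<i<b$, then $s_i>t$, so $I_{s_i}$ still contains $n_{i+1}\in I_t$. It was therefore replaced by a window with smaller $\rho$, and $\gamma_{i+1}\le\gamma_i/2$.

These give the second bound in (6). They also give $\sum_{i=a}^m\gamma_i\le2\gamma_m$ and, if $m<b$, $\sum_{i=m+1}^b\gamma_i\le2\gamma_{m+1}$. The other bounds follow. ∎

### B. Folding two subspaces

As a window slides from one anchor to the next, it loses data near the first subspace and gains data near the second. One rotation must suit all of its positions.

**Lemma 4.** *Let $U,U'\subset\mathcal H$ have dimension $r$. Let $A_1\supseteq\dots\supseteq A_T$ be finite families in $U$, and let $B_1\subseteq\dots\subseteq B_T$ be finite families in $U'$. There is an orthogonal map $R$ of $\mathcal H$ such that:*

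1. *$\dim(U+RU')\le2r-1$;*
2. *$\|u-Ru'\|\le\sqrt2\,\|u-u'\|$ for all $u\in U$ and $u'\in U'$;*
3. *for every $t$, some orthogonal map $Q$ satisfies $\|[A_t,B_t]-Q[A_t,RB_t]\|^2\le10\,\tau([A_t,B_t])$.*

*Proof:* If $U\cap U'\ne\{0\}$, take the identity. Otherwise $F=U+U'$ has dimension $2r$. Below, $g$ denotes a unit vector of $F$ orthogonal to $U'$, and $h$ a unit vector of $F$ orthogonal to $U$. Put
$$\alpha_t=\min_g\|A_t^\top g\|,\qquad \beta_t=\min_h\|B_t^\top h\|,\qquad \nu_t=\sqrt{\tau([A_t,B_t])}.$$

**Step 1.** We claim that, for all $g$ and $h$,
$$\min\{\|A_t^\top g\|,\beta_t\}\le\sqrt5\,\nu_t,\qquad \min\{\|B_t^\top h\|,\alpha_t\}\le\sqrt5\,\nu_t. \tag{7}$$
By symmetry it suffices to prove the first inequality. Suppose $\beta_t>\sqrt5\,\nu_t$, and let $V$ be an optimal $r$-dimensional subspace for $[A_t,B_t]$.

The matrix $P_U^\perp B_t$ has $r$th singular value $\beta_t>0$, and $P_U^\perp$ is injective on $U'$. Hence every $u'\in U'$ equals $B_tc$ for some $c$ with $\|c\|\le\|P_U^\perp u'\|/\beta_t$. It follows that
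$$\|P_V^\perp u'\|\le\nu_t\|c\|\le\|P_U^\perp u'\|/\sqrt5. \tag{8}$$
In particular, the largest principal angle between $U'$ and $V$ has sine at most $1/\sqrt5$. Since their dimensions are equal, $\|P_V^\perp w\|\ge2\|w\|/\sqrt5$ for every $w\perp U'$.

Now write $u\in U$ as $u'+w$, with $u'\in U'$ and $w\perp U'$. Then $\|P_U^\perp u'\|\le\|w\|$, and (8) gives
$$\|P_V^\perp u\|\ge\frac{2\|w\|}{\sqrt5}-\frac{\|w\|}{\sqrt5}\ge\frac{|\langle u,g\rangle|}{\sqrt5}.$$
Squaring and summing over the columns of $A_t$ proves (7).

**Step 2.** Since $\alpha_t$ is nonincreasing and $\beta_t$ is nondecreasing, $S=\{t:\alpha_t\le\beta_t\}$ is a final segment. Fix $g$ attaining $\alpha_t$ at the first index of $S$. Fix $h$ attaining $\beta_t$ at the last index outside $S$. If either index does not exist, choose that vector arbitrarily.

By monotonicity, $\|A_t^\top g\|\le\beta_t$ on $S$, and $\|B_t^\top h\|\le\alpha_t$ off $S$. So (7) yields
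$$\|A_t^\top g\|^2\le5\nu_t^2\quad(t\in S),\qquad \|B_t^\top h\|^2\le5\nu_t^2\quad(t\notin S). \tag{9}$$

**Step 3.** We have $g\ne\pm h$, because no unit vector of $F$ is orthogonal to both $U$ and $U'$. Choose signs so that $\cos\theta:=\langle g,h\rangle\ge0$. Let $R$ rotate $g$ to $h$ in their plane and fix the complement of that plane. Both $U$ and $RU'$ lie in $F\cap h^\perp$, which proves item 1.

The components of $u\in U$ and $u'\in U'$ in the plane have the form $y\,p$ and $y'p'$, with unit vectors $p'\perp g$ and $p=Rp'\perp h$. Item 2 follows from
$$(y-y')^2\le2(y^2+y'^2-2yy'\cos\theta),$$
which is immediate for each sign of $yy'$. Moreover,
$$\|u'-Ru'\|^2=2y'^2(1-\cos\theta)\le2y'^2\sin^2\theta=2\langle u',h\rangle^2.$$
Likewise $\|u-R^{-1}u\|^2\le2\langle u,g\rangle^2$. By (9), item 3 holds with $Q=R^{-1}$ for $t\in S$, and with the identity for $t\notin S$. ∎

### C. The extractor and its accuracy

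Let $U_i$ be an optimal $r$-dimensional subspace for $I_{s_i}$, with projector $P_i$. If the rank of the window is below $r$, pad $U_i$ with directions orthogonal to all data. For $s_i\le t\le s_{i+1}$, put
$$A_t=[P_i\phi_n]_{t\le n<n_{i+1}},\qquad B_t=[P_{i+1}\phi_n]_{n_{i+1}\le n<t+W}. \tag{10}$$
The two index sets partition $I_t$, and they lie in $I_{s_i}$ and $I_{s_{i+1}}$ respectively. The families are nested as Lemma 4 requires.

> **Algorithm 1: Feature extraction by anchoring and folding**
>
> Choose any isometry $O_1:U_1\to\mathbb R^{2r-1}$. For $n=1,\dots,N$:
>
> 1. Update the anchor as in Section IV-A.
> 2. If a new piece $J_{i+1}$ begins, obtain $R_i$ from Lemma 4 applied to (10). Extend $O_i$ to an isometry $\bar O_i:U_i+R_iU_{i+1}\to\mathbb R^{2r-1}$. Set $O_{i+1}=\bar O_iR_i$ on $U_{i+1}$.
> 3. Output $z_n=O_iP_i\phi_n$, where $J_i$ is the piece containing $n$.

**Proposition 2.** *For every stream and every $W$, Algorithm 1 has look-ahead $W-1$, and its $2r-1$ features satisfy $\sqrt{e(I_t)}\le27\sqrt{\tau_t}$ for all $t$.*

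*Proof:* The steps at time $n$ use only windows that start no later than $n$, which gives the look-ahead.

Fix $t$, and take $a,b,m$ from Lemma 3. For $n\in I_t\cap J_i$, put $z_n'=O_mP_m\phi_n$ if $i\le m$, and $z'_n=O_{m+1}P_{m+1}\phi_n$ if $i>m$. Up to sign, $z_n-z_n'$ is a telescoping sum of terms $(O_jP_j-O_{j+1}P_{j+1})\phi_n$.

The $j$th term occurs only for $n\in I_{s_j}\cap I_{s_{j+1}}$. Indeed, for $j<m$ it requires $s_{j+1}\le t\le n\le\max J_j$. For $j>m$ it requires $n_{j+1}\le n<t+W<s_j+W$. By item 2 of Lemma 4, the $j$th terms together have norm at most
$$\sqrt2\,\|(P_j-P_{j+1})\Phi_{I_{s_j}\cap I_{s_{j+1}}}\|\le\sqrt2\,(\gamma_j+\gamma_{j+1}). \tag{11}$$
The terms with $j<m$ and those with $j>m$ affect disjoint columns. Hence (5) gives $\|Z_{I_t}-Z'\|\le6\rho_t$.

If $m=b$, then $I_t\subseteq I_{s_m}$, and so $\sqrt{e(I_t)}\le\gamma_m+6\rho_t\le14\sqrt{\tau_t}$.

Otherwise $s_m\le t<s_{m+1}$. Let $X=[A_t,B_t]$ be given by (10) with $i=m$. Then $\|\Phi_{I_t}-X\|\le\sqrt2\rho_t$, and therefore $\sqrt{\tau(X)}\le\sqrt{\tau_t}+\sqrt2\rho_t$. Also $Z'=\bar O_m[A_t,R_mB_t]$. Take $Q$ from item 3 of Lemma 4, and let the isometry $L$ extend $Q\bar O_m^{-1}$. Then
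$$\|\Phi_{I_t}-LZ_{I_t}\|\le\sqrt2\rho_t+\sqrt{10}\,(\sqrt{\tau_t}+\sqrt2\rho_t)+6\rho_t\le27\sqrt{\tau_t}.\qquad∎$$

**Remark 2.** Apart from padding, each step takes place in the span of the latest $2W$ lifted data. Algorithm 1 therefore needs only kernel evaluations, and its cost per datum is polynomial in $W$ and $r$.

### D. What additional features provide

**Proposition 3.** *Every stream has features of each of the following kinds.*

1. *For any $k$ given lengths, $(k+1)r$ features that are $256$-accurate on all windows of those lengths.*
2. *For one length and $0<\epsilon\le1$, $O((r/\epsilon)\log(2/\epsilon))$ features that are $(1+\epsilon)$-accurate on all windows of that length.*
3. *For one length, $2r$ features with $\sum_te(I_t)\le\sum_t\tau_t$, where both sums include the windows truncated by the ends of the stream.*

*Proof:* **Item 1.** Select anchors for each length, and process anchor changes one at a time in chronological order. For each change, form a bag from bases of the $k$ current subspaces and the incoming one. After the changes at time $n$, form a bag from $\phi_n$ and bases of the $k$ current subspaces. These bags form a tree decomposition along a path, and each spans at most $(k+1)r$ dimensions. Let $z_n$ be the image of $\phi_n$ under Lemma 1.

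Fix one length, and let $O_i$ be the resulting isometry on $U_i$. Then $\|z_n-O_iP_i\phi_n\|=\|P_i^\perp\phi_n\|$ for $n\in J_i$. By (6), these differences have total norm at most $2\rho_t$ on $I_t$.

The maps $O_i$ and $O_{i+1}$ are restrictions of one isometry. So the proof of Proposition 2 applies to the vectors $O_iP_i\phi_n$, with no folding error and without the factor $\sqrt2$ in (11). This gives $\sqrt{e(I_t)}\le(2+3\sqrt2+\sqrt2)\rho_t\le16\sqrt{\tau_t}$.

**Item 2.** Keep the anchors, but let $U_i$ be the principal subspace of dimension $r+\lceil r/\epsilon\rceil$. Then $\|P_i^\perp\Phi_{I_{s_i}}\|_2^2\le\epsilon\gamma_i^2/r$. Put $\psi_n=P_i\phi_n$ for $n\in J_i$. By (1) and (6),
$$\|\Phi_{I_t}-\Psi_{I_t}\|^2\le\sum_{i=a}^b\big(\tau(I_t\cap J_i)+\epsilon\gamma_i^2\big)\le(1+16\epsilon)\tau_t.$$
Apply Lemma 1 with bags of $2p+1$ consecutive subspaces, where $p\ge1$, and set $z_n=O_i\psi_n$.

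On $I_t$, replace each piece index $i$ in $\psi_n$ and $z_n$ by the nearest index in $[m-p,m+p]$. By the telescoping used for (11), and by (6), this moves each of $\Psi_{I_t}$ and $Z_{I_t}$ by at most
$$2\sum_{a\le i\le b,\ |i-m|\ge p}\gamma_i\le2^{4-p}\rho_t.$$
The two new families are isometric. Hence $\sqrt{e(I_t)}\le(\sqrt{1+16\epsilon}+2^{6-p})\sqrt{\tau_t}$. Take $p=6+\lceil\log_2(1/\epsilon)\rceil$ and rescale $\epsilon$.

**Item 3.** This is the shifting argument of [17]. Each residue class of $t$ modulo $W$ partitions the stream into windows. Some class has total error at most $W^{-1}\sum_t\tau_t$. Project each datum onto the principal subspace of its window in that class, and glue with bags of two consecutive subspaces.

Any window meets at most two windows of the class, so its error is at most the sum of the squared residuals of its data. Each datum lies in $W$ windows, and the claim follows. ∎

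## V. Limits on Dimension and Look-Ahead

Throughout this section $r\ge2$.

### A. One window length

Below $2r-1$ features the factor grows as a power of $W$. This remains true when the errors are averaged over windows, as they are in the tests of [1].

**Proposition 4.** *Let $1\le\ell\le\lceil\log_2r\rceil$, $d<2r-\lceil r/2^\ell\rceil$, and $M=\lfloor(W/3r)^{1/\ell}\rfloor\ge2$. In each of the following cases there is a stream on which $d$ features can meet the requirement only if $C\ge cM/(\ell r^3)$, where $c>0$ is absolute:*

1. *the kernel is Gaussian, and $e(I_t)\le C\tau_t$ is required for all $t$;*
2. *the kernel is linear, and only $\sum_te(I_t)\le C\sum_t\tau_t$ is required.*

*For $\ell=\lceil\log_2r\rceil$ this covers every $d\le2r-2$.*

*Proof:* Put $r_j=\lceil r/2^{\ell-j}\rceil$ for $0\le j\le\ell$. Take $p=2r-r_0$ unit vectors $u_i$, called letters, with $|\langle u_i,u_{i'}\rangle|\le1/(4r)$ for $i\ne i'$. In case 1 they are lifts of distant points, and in case 2 they are orthonormal.

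Form a middle group of $r_0$ letters, of level $0$. For each level $j\ge1$, form a left group and a right group of $r_j-r_{j-1}=\lfloor r_j/2\rfloor$ letters each. Arrange the groups so that the level increases outward from the middle.

A *test of level $j$* is a window that contains all groups on one side, the middle group, and the groups up to level $j$ on the other side, but no other letter. It has at most $r$ letters of level at least $j$. Their number is $r-r_{j-1}+\lfloor r_j/2\rfloor$ for $j\ge1$, and $r$ for $j=0$. Any two letters lie in a common test whose level is the smaller of their levels.

Suppose there are vectors $v_i\in\mathbb R^d$ with the following property. For each level $j$ and each side, some test has an isometry $L$ with $\|u_i-Lv_i\|\le\eta$ for all its letters of level at least $j$. Then
$$|\langle v_i,v_{i'}\rangle-\delta_{ii'}|\le\frac1{4r}+2\eta+\eta^2.$$
Since $d<p<2r$, (3) forces $\eta>1/(12r)$. It remains to bound $\eta$ in each case.

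**Case 1.** Repeat each letter of level $j$ in a run of length $M^j$. The resulting word has length at most $W$. Extend it on each side by $W$ copies of its outermost letter on that side. All tests then occur as windows.

A test of level $j$ has $\tau\le2rM^{j-1}$, since only the letters of lower level need be left out of an $r$-dimensional subspace. Let $v_i$ be the mean feature over the original run of letter $i$. By convexity, one may take $\eta^2=2rC/M$.

**Case 2.** Use each letter once, scaled to squared norm $M^j$ at level $j$. Number the positions from $1-W$ to $2W$. Start the left group of level $j$ at position $rM^{\ell-j}$, and place the right groups symmetrically under $n\mapsto W+1-n$. Put the middle group within $[rM^\ell,\,W+1-rM^\ell]$, and fill the other positions with zeros.

Consider the windows with $t\ge1$; the others are symmetric. Those with no left letter have $\tau_t=0$. At most $2rM^{\ell-j}$ of them have highest left level $j$, and each of these has $\tau_t\le2rM^{j-1}$. Hence $\sum_t\tau_t\le8\ell r^2M^{\ell-1}$.

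For each side, at least $rM^{\ell-j}/4$ windows are tests of level $j$. One of them therefore has $e\le32C\ell rM^{j-1}$. Let $v_i$ be the feature of letter $i$ divided by the norm of its datum. One may then take $\eta^2=32C\ell r/M$. ∎

**Remark 3.** The same V-shaped ordering produces the largest cliques of semi-bar visibility graphs [18]. Those graphs correspond to the special case of orthogonal data with widely separated norms.

### B. Several window lengths

The next two proofs use the linear kernel. Each datum is zero or has the form $\xi^ju$, where $u$ belongs to a fixed orthonormal set, $j\ge0$ is an integer, and $\xi\to0$. Its *normalized feature* is $z_n/\xi^j$.

Suppose that the data of exponent at most $j$ in a window span at most $r$ dimensions. Then $\tau\le N\xi^{2j+2}$. Under $C$-accuracy, one isometry maps their normalized features to within $\sqrt{CN}\,\xi$ of their letters. The inner products of these normalized features thus converge to those of the letters. We say that the window *certifies* these data. The factor $C$ may depend on everything except $\xi$.

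**Proposition 5.** *For every $k$ there are $k$ window lengths for which any finite accuracy factor requires $d\ge(k+1)(r-1)+1$. For all windows of a stream of length $N$, any finite factor requires $d\ge q\lfloor\log_2(N/q+1)\rfloor$, where $q=\lfloor r/2\rfloor$.*

*Proof:* Start with the arrangement of $2r-1$ letters in Proposition 4. Use each letter once, with norm $\xi^{\ell-j}$ at level $j$, and add $2r-1$ zeros on each side. The windows of length $2r-1$ certify every pair of letters.

Now refine the word $k-1$ times. A refinement replaces $y_1y_2\cdots y_T$ by
$$A\,y_1\,A\,y_2\cdots A\,y_T\,A,$$
where $A$ consists of $r-1$ new letters with a common exponent larger than all earlier ones. This is the pattern of the ruler, or Zimin, words.

Each subword $Ay_iA$ has rank at most $r$. Later refinements insert only smaller data and keep the spacing uniform. So these subwords are certified by windows of one common length, and the original pairs remain certified by windows of one common length. In total, $k$ lengths are used.

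Every nonzero datum is certified, so the normalized features are bounded. Pass to a subsequence on which they converge. In the limit, successive copies of a letter of $A$ have unit features with inner product one, so all copies agree. The $r-1$ resulting vectors are orthonormal, and they are orthogonal to the limits for all earlier letters. Hence
$$d\ge2r-1+(k-1)(r-1)=(k+1)(r-1)+1.$$

For all lengths, let $A$ and each $y_i$ be blocks of $q$ letters, and start from a single block. Each $Ay_iA$ has rank $2q\le r$. After $j-1$ refinements the word has length $q(2^j-1)$ and forces $d\ge jq$. Take the largest $j$ that fits, and pad with zeros. ∎

### C. Look-ahead

**Proposition 6.** *An extractor with look-ahead $\Delta$ that is $C$-accurate on all windows of length $W$ of every stream needs $d\ge W-\Delta-1$. This also holds for randomized extractors whose accuracy is measured in expectation.*

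*Proof:* Let $p=W-\Delta-1\ge1$. For $j\le p$, let stream $j$ consist of $\xi u_1,\xi^2u_2,\dots,\xi^pu_p$, then $\Delta$ zeros, then $u_j$ at position $W$, and then $W$ zeros.

The features $z_1,\dots,z_p$ do not depend on $j$. For $i\le p$, the window $I_i$ certifies positions $i$ and $W$. Thus $\langle z_i/\xi^i,z_W^{(j)}\rangle\to\delta_{ij}$, and (3) applies.

For a randomized extractor, run all $p$ streams with the same seed. The sum of the $p^2$ errors $e(I_i)/\xi^{2i}$ has expectation $O(\xi^2)$, so it is that small for some seed. ∎

With $2r-1$ features, the least possible look-ahead thus lies between $W-2r$ and $W-1$. A tracker that fixes each feature on arrival needs $W-1$ features for such a worst-case guarantee.

## VI. Stability of Kernel Approximation

Accuracy in the sense of (2) controls the kernel mismatch and the learning error. The first bound below uses the calculation of [1, Prop. 4]. It now holds on each window, without independence assumptions, in terms of that window's own optimal error.

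**Proposition 7.** *Let $\kappa(x,x)\le1$, let the features be $C$-accurate on $I$, and put $\bar e=C\tau(I)/|I|$. Then*
$$\frac1{|I|}\|K_I-\hat K_I\|\le\sqrt{\bar e}\,(\sqrt{\bar e}+2).$$
*Moreover, fix any labels and any loss that is 1-Lipschitz in the prediction, such as the hinge loss. Among predictors of norm at most $\Lambda$, the least average losses on $I$ of kernel predictors and of linear predictors on the features differ by at most $\Lambda\sqrt{\bar e}$.*

*Proof:* Let $L$ attain (2), and put $E=LZ_I-\Phi_I$. Then
$$\hat K_I-K_I=\Phi_I^\top E+E^\top\Phi_I+E^\top E,$$
with $\|\Phi_I\|^2\le|I|$ and $\|E\|^2\le|I|\bar e$. This gives the first bound.

For the second, match a kernel predictor $w$ with $L^\top w$, and a linear predictor $v$ with $Lv$. Neither map increases the norm. In both cases the predictions at $n$ differ by at most $\Lambda\|\phi_n-Lz_n\|$. Average over $I$ and apply the Cauchy–Schwarz inequality. ∎

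## VII. Concluding Remarks

One feature vector per datum can replace a separate kernel PCA on every window, up to a constant factor in error. For one window length this takes exactly $2r-1$ coordinates. Each further length costs about $r$ more, and order $r\log(2N/r)$ coordinates serve all lengths together.

The constants have not been optimized, and no numerical tests are reported. The exact threshold for $k\ge2$ lengths remains open, as does the sharpness of the exponents in Proposition 4. Algorithm 1 also stores $2W$ data, so it does not work within a support vector budget of the kind used in [1].

## Appendix

*Proof of Lemma 2:* The case $M=1$ is trivial. Otherwise, add two dummy blocks at each end of the stream, which never merge. Give each merge six *inputs*: the merged pair and its two neighbors on each side. Give it five *outputs*: the new block and the same four neighbors. A merge thus involves seven blocks.

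**Step 1.** Form a multigraph $\Gamma$ whose vertices are the merges and a root $o$. For each input of a merge, draw an edge down to the latest earlier merge that has this block as an output, or to $o$ if there is none.

The graph is planar. To see this, draw time upward and draw the current blocks as ordered, noncrossing strands that start at $o$. Each merge joins six consecutive strands and emits five in their place.

**Step 2.** Fix a merge, and let $S_j$ be the set of merges reachable from it in at most $j$ downward steps. Suppose no member of $S_j$ is adjacent to $o$. Then its $6|S_j|$ downward edges all end in $S_{j+1}$. Each merge has at most five upward edges, so $|S_{j+1}|\ge\frac65|S_j|$.

There are fewer than $M$ merges. Hence every vertex is within distance $\varrho=1+\log_{6/5}M$ of $o$.

**Step 3.** Robertson and Seymour [19] proved that a planar graph of radius at most $\varrho$ has treewidth at most $3\varrho+1$. That is, its vertices have a tree decomposition with bags of size at most $3\varrho+2$, in which the ends of every edge share a bag.

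Take such a decomposition of $\Gamma$. Delete $o$, replace each merge by its seven blocks, and discard the dummies. The merges that involve a given block form a path in $\Gamma$, so the bags containing that block form a subtree. The result is a tree decomposition of the blocks with bags of size at most $7(3\varrho+2)$.

Property 1 holds by construction. For property 2, take two or three consecutive blocks, and consider the first later merge that absorbs one of them. All of them are among its six inputs. ∎

## References

[1] F. Sheikholeslami, D. Berberidis and G. B. Giannakis, "Large-scale kernel-based feature extraction via low-rank subspace tracking on a budget," arXiv:1601.07947.

[2] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff and S. Zhou, "Near optimal linear algebra in the online and sliding window models," *Proc. FOCS*, 2020.

[3] H. Yin et al., "Optimal matrix sketching over sliding windows," arXiv:2405.07792.

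[4] H. Yin et al., "AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams," arXiv:2601.02019.

[5] D. P. Woodruff and S. Zhou, "Consistent low-rank approximation," arXiv:2603.02148.

[6] C. Boutsidis, D. Garber, Z. Karnin and E. Liberty, "Online principal components analysis," *Proc. SODA*, 2015.

[7] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, 1984.

[8] J. Dancis, "Positive semidefinite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 175, 1992.

[9] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," arXiv:1204.0734.

[10] W. E. Bishop and B. M. Yu, "Deterministic symmetric positive semidefinite matrix completion," *Proc. NIPS*, 2014.

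[11] R. Zheng and M. Tang, "Chain-linked multiple matrix integration via embedding alignment," arXiv:2412.02791.

[12] Y. Goldberg and Y. Ritov, "Local Procrustes for manifold embedding: A measure of embedding quality and embedding algorithms," *Machine Learning*, vol. 77, 2009.

[13] E. Keogh, S. Chu, D. Hart and M. Pazzani, "An online algorithm for segmenting time series," *Proc. ICDM*, 2001.

[14] M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff, "Frequent Directions: Simple and deterministic matrix sketching," arXiv:1501.01711.

[15] C. Himpe, T. Leibner and S. Rave, "Hierarchical approximate proper orthogonal decomposition," *SIAM J. Sci. Comput.*, vol. 40, 2018.

[16] V. Braverman and R. Ostrovsky, "Smooth histograms for sliding windows," *Proc. FOCS*, 2007.

[17] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

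[18] S. Felsner and M. Massow, "Parameters of bar $k$-visibility graphs," *J. Graph Algorithms Appl.*, vol. 12, 2008.

[19] N. Robertson and P. D. Seymour, "Graph minors. III. Planar tree-width," *J. Combin. Theory Ser. B*, vol. 36, 1984.
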